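# Weighted k-matching in hypergraphs by adding and dropping edges

Claude

*Autonomous unpublished manuscript*

**Abstract**

Srivastav and Stangier showed that a maximum weight $k$-matching in a hypergraph on $n$ vertices can be approximated within a factor $1-\varepsilon$ in deterministic polynomial time, provided that $k\ge 24\ln n/\varepsilon^2$ and the weights satisfy a further condition. We give a short proof which uses neither a linear programming algorithm nor probability. Each vertex has a price exponential in its current degree, and single edges are added or dropped by comparing weight with price. For $k\ge 9\max\{1,\ln n\}/\varepsilon^2$ and arbitrary non-negative rational weights, this process stops in strongly polynomial time at a $k$-matching whose weight is at least $1-\varepsilon$ times the fractional optimum.

*Keywords:* Hypergraph matching; Integer and linear programming; Local search; Approximation algorithm

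## 0. Introduction

Let $H=(V,E)$ be a hypergraph with $n$ vertices and $m$ non-empty edges, let $w_e\ge 0$ be rational edge weights, and let $k$ be a positive integer. For $S\subseteq E$ write $w(S)$ for its total weight and $d_S(v)$ for the number of its edges containing $v$. The set $S$ is a *$k$-matching* if $d_S(v)\le k$ for all $v$. A *fractional $k$-matching* is a vector $x\in[0,1]^E$ with $\sum_{e\ni v}x_e\le k$ for all $v$, and its weight is $\sum_e w_ex_e$. The largest weights of an integral and of a fractional $k$-matching are denoted by $M_{\rm opt}$ and $M_{\rm R}$. Thus $M_{\rm opt}\le M_{\rm R}$.

Approximation for $k=\Omega(\ln n)$ began with the randomized rounding of Raghavan and Thompson [9], which Raghavan [8] made deterministic for unit weights. Srivastav and Stangier [12] treated rational weights. Their main theorem gives, for $k\ge24\ln n/\varepsilon^2$, a deterministic polynomial-time algorithm finding a $k$-matching of weight at least $(1-\varepsilon)M_{\rm opt}$ in two cases:

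- the weights lie in $[0,1]$ and some $k$ edges weigh at least $18/\varepsilon^2$ together;
- all weights equal 1.

Their proof solves the linear program, analyses the rounding by the Angluin–Valiant inequality, and derandomizes it with pessimistic estimators. These are in turn approximated by Taylor polynomials, using a lemma from [13].

Later work on rounding includes Srinivasan's estimators based on the FKG inequality [11] and rounding followed by alteration [3, 7]. In particular, Chekuri, Quanrud and Torres [7] obtain a randomized $(1-\varepsilon)$-approximation for $k=\Omega(\varepsilon^{-2}\ln(\Delta/\varepsilon))$, where $\Delta$ is the largest edge size. All these methods start from a solution of the linear program.

A second line of work avoids the linear program by making greedy choices under exponential prices. Young [14] derived such algorithms for integer packing when an object may be chosen repeatedly. Our problem allows each edge only once. For it, with $k=\Omega(\ln n)$, the greedy algorithms of Briest, Krysta and Vöcking [5] and of Azar, Gamzu and Gutner [2] reach ratios of about $2.72$ and $1.58$. It is also shown in [2] that a natural class of greedy algorithms cannot beat the ratio $4/3$.

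We show that allowing an edge to be dropped again closes this gap and leads to a very short proof of the theorem of [12].

**Theorem** (Theorems 1.4 and 2.1). *Let $\varepsilon\in(0,1)$ be rational, let $k\ge 9\max\{1,\ln n\}/\varepsilon^2$, and let the edge weights be non-negative rationals.*

(i) *A $k$-matching of weight at least $(1-\varepsilon)M_{\rm R}$ can be found deterministically in $O(m^3n)$ time, without solving a linear program.*

(ii) *If an optimal fractional $k$-matching is given, $O(mn+m\log m)$ time suffices.*

Part (i) implies both cases of the main theorem of [12], with no condition on the weights (Corollary 1.5). Its proof consists of three short lemmas and quotes no earlier result. The only analytic facts it needs are $1+u\le\exp(u)$ and $2u\le\exp(u)$. Part (ii) is not needed for (i). It is included to recover, and improve, the rounding time $O(m^2\log m+mn)$ of [12, Theorem 2.5].

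The ingredients have a history. Exponential prices, and their use as an approximate dual solution, appear in [2, 5, 14]. The closest algorithm we know is that of Awerbuch and Khandekar [1] for *fractional* packing, which raises or lowers each variable by a small factor after comparing its profit with such a price. Our potential is of the kind Rosenthal [10] introduced for congestion games. Inserting and deleting edges according to two nearby thresholds also occurs in the work of Bernstein and Stein [4] on matchings in graphs. The contribution here is the integral algorithm of Section 1 and its analysis, which to our knowledge are new.

As in [12], time means the number of arithmetic operations and comparisons on a RAM, and all numbers computed must have encoding length polynomial in that of the input, which includes $\varepsilon$. In this sense the algorithm in (i) is strongly polynomial.

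## 1. Approximation by local search

Let $\varepsilon$ and $k$ be as in the theorem, and put $\theta=\varepsilon/3$ and $r=1-\theta$. The assumption on $k$ says that

$$k\ge 1/\theta^2\qquad\text{and}\qquad \exp(-\theta^2k)\le 1/n. \tag{1}$$

If $m\le k$ we take all edges, and if all weights vanish we take none. Otherwise we scale the weights so that

$$\text{the $k$ heaviest edges have total weight } k. \tag{2}$$

The average edge weight is then at most 1. Moreover any $k$ edges form a $k$-matching, so $M_{\rm R}\ge k\ge1/\theta^2$. Hence

$$w(E)\le m\qquad\text{and}\qquad 1/\theta\le\theta M_{\rm R}. \tag{3}$$

Given $S\subseteq E$, define the *price* of a vertex $v$ and of an edge $e$ by

$$p_v=r^{\,k-d_S(v)},\qquad p(e)=\sum_{v\in e}p_v .$$

Prices always refer to the current set $S$.

**Algorithm ADD-DROP**

Start with $S=\emptyset$. Perform the following moves, in any order, until neither is possible. Then output $S$.

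- (Add) If $e\notin S$ and $w_e>p(e)+1/m$, put $e$ into $S$.
- (Drop) If $e\in S$ and $w_e\le r\,p(e)$, remove $e$ from $S$.

We show in turn that the algorithm stops, that its output is feasible, and that its output is heavy.

**Lemma 1.1.** *ADD-DROP stops after at most $4m^2$ moves.*

**Proof.** Consider

$$\Phi(S)=w(S)-\frac r\theta\sum_{v\in V}p_v .$$

Adding $e$ multiplies the price of each of its vertices by $1/r=1+\theta/r$, so $\Phi$ grows by $w_e-p(e)>1/m$. Dropping $e$ multiplies these prices by $1-\theta$, so $\Phi$ grows by $r\,p(e)-w_e\ge0$.

By (1) we have $r^k\le\exp(-\theta k)\le1/n$, and so $\Phi(\emptyset)\ge-1/\theta\ge-k\ge-m$. By (3), $\Phi$ never exceeds $m$. There are therefore at most $2m^2$ additions, and there cannot be more drops than additions. □

**Lemma 1.2.** *If no edge can be dropped from $S$, then $S$ is a $k$-matching.*

**Proof.** Suppose that $d_S(v)>k$. Then $p_v\ge1/r$, so each edge $e\in S$ containing $v$ has $w_e>r\,p(e)\ge1$. This gives more than $k$ edges of weight greater than 1, contrary to (2). □

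**Lemma 1.3.** *If no move is possible, then $w(S)\ge(1-\varepsilon)M_{\rm R}$.*

**Proof.** Let $x$ be a fractional $k$-matching of weight $M_{\rm R}$. An edge $e\notin S$ has $w_e-p(e)\le1/m$, and an edge $e\in S$ has $w_e-r\,p(e)>0$. Since $0\le r^2x_e\le1$, it follows that

$$r^2x_e\bigl(w_e-p(e)\bigr)\le\begin{cases}1/m&\text{if } e\notin S,\\ w_e-r\,p(e)&\text{if } e\in S.\end{cases}$$

Sum over all edges, using $\sum_ex_e\,p(e)\le k\sum_vp_v$ and $\sum_{e\in S}p(e)=\sum_vd_S(v)\,p_v$. This gives

$$r^2M_{\rm R}\le w(S)+1+r\sum_{v\in V}\bigl(rk-d_S(v)\bigr)p_v . \tag{4}$$

Only vertices with $t:=rk-d_S(v)>0$ contribute positively to the last sum. For such a vertex $k-d_S(v)=t+\theta k$, so by (1)

$$t\,p_v\le t\exp(-\theta t)\exp(-\theta^2k)\le\frac1{2\theta n}.$$

Thus (4) yields $r^2M_{\rm R}\le w(S)+1+1/(2\theta)\le w(S)+1/\theta$. By (3),

$$w(S)\ge(1-2\theta)M_{\rm R}-\theta M_{\rm R}=(1-\varepsilon)M_{\rm R}.\qquad\square$$

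**Theorem 1.4.** *Let $\varepsilon\in(0,1)$ be rational and $k\ge9\max\{1,\ln n\}/\varepsilon^2$. For any non-negative rational weights, a $k$-matching of weight at least $(1-\varepsilon)M_{\rm R}$ can be found deterministically in $O(m^3n)$ time.*

**Proof.** Sort and scale the weights to obtain (2), and run ADD-DROP. By Lemmas 1.2 and 1.3 the output is as required. Recomputing all prices and finding a move takes $O(mn)$ time, and by Lemma 1.1 this is done $O(m^2)$ times. Every vertex price is one of the rationals $r^j$ with $|j|\le m$, which can be tabulated in advance. All numbers therefore have polynomial encoding length. □

The main theorem of [12] follows, and its condition on the weights can be omitted.

**Corollary 1.5.** *Let $\varepsilon\in(0,1)$ and $k\ge24\ln n/\varepsilon^2$. For any non-negative rational weights, in particular for unit weights, a $k$-matching of weight at least $(1-\varepsilon)M_{\rm R}\ge(1-\varepsilon)M_{\rm opt}$ can be found deterministically in polynomial time.*

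**Proof.** For $n=1$ the $k$ heaviest edges (all edges, if $m\le k$) have weight $M_{\rm R}$. For $n\ge2$ we have $24\ln n\ge16\max\{1,\ln n\}$, so Theorem 1.4 applies with any rational accuracy between $3\varepsilon/4$ and $\varepsilon$. □

**Remark.** Lemma 1.3 is an approximate form of complementary slackness. The chosen edges can nearly afford their prices, the other edges are hardly worth more than theirs, and a vertex that is not nearly full costs almost nothing. The fractional optimum serves only for comparison and is never computed. No weight appears in an exponent, so the arithmetic difficulty caused by rational weights in [12] does not arise.

## 2. Rounding a given fractional solution

When an optimal fractional $k$-matching $\tilde x$ is already known, the same potential can be used to round it quickly. The technique in this section is standard. It is the method of conditional expectations [8] followed by an alteration step, a combination used for covering problems by Chekuri and Quanrud [6].

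We keep the notation and the scaling of Section 1. For $y\in[0,1]^E$ put

$$P_v(y)=r^k\prod_{e\ni v}\Bigl(1+\frac{\theta y_e}{r}\Bigr),\qquad F(y)=\sum_{e\in E}w_ey_e-\frac r\theta\sum_{v\in V}P_v(y).$$

If $y$ is the incidence vector of $S$, then $P_v(y)=p_v$ and $F(y)=\Phi(S)$. The function $F$ is affine in each single variable $y_e$, with slope

$$w_e-\sum_{v\in e}\frac{P_v(y)}{1+\theta y_e/r}. \tag{5}$$

**Algorithm ROUND**

(a) Set $y=r^2\tilde x$.

(b) For each edge $e$ in turn, reset $y_e$ to 1 if the current slope (5) is positive, and to 0 otherwise.

(c) Let $S=\{e: y_e=1\}$. Pass once through $S$, dropping each edge that satisfies $w_e\le r\,p(e)$ when it is reached. Output $S$.

**Theorem 2.1.** *Under the assumptions of Theorem 1.4, and given an optimal rational fractional $k$-matching $\tilde x$, a $k$-matching of weight at least $(1-\varepsilon)M_{\rm R}$ can be found deterministically in $O(mn+m\log m)$ time.*

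**Proof.** Scale the weights and run ROUND. After step (a), every vertex satisfies

$$P_v(y)\le\exp(-\theta k)\exp(\theta rk)=\exp(-\theta^2k)\le1/n .$$

So at this point $F(y)\ge r^2M_{\rm R}-1/\theta\ge(1-\varepsilon)M_{\rm R}$ by (3). Step (b) does not decrease $F$. Step (c) does not decrease $\Phi$, as computed in the proof of Lemma 1.1. The output therefore has $w(S)\ge\Phi(S)\ge(1-\varepsilon)M_{\rm R}$.

Prices only fall during step (c), so an edge that is kept cannot be dropped later. By Lemma 1.2 the output is a $k$-matching.

Sorting the weights takes $O(m\log m)$ time. The $n$ numbers $P_v(y)$ are initialized in $O(mn)$ time, and each edge is then handled in $O(n)$ time in steps (b) and (c). Each $P_v(y)$ results from $O(m)$ multiplications and divisions by rationals of polynomial encoding length, so all numbers have polynomial encoding length. □

## 3. Concluding remarks

(a) Srivastav and Stangier [12] raised the problem of finding a fast strongly polynomial algorithm for the linear program of $k$-matching. Theorem 1.4 makes such an algorithm unnecessary for their approximation theorem, but it does not solve the linear program exactly. The bound $O(m^3n)$ is crude. Is there an order of moves for which ADD-DROP runs in nearly linear time?

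(b) Like the proof in [12], ours needs $k=\Omega(\varepsilon^{-2}\ln n)$. We make no claim for smaller $k$, and we have not tried to optimize the constant 9.

## References

[1] B. Awerbuch and R. Khandekar, Stateless distributed gradient descent for positive linear programs, SIAM J. Comput. 38 (2009) 2468–2486.

[2] Y. Azar, I. Gamzu and S. Gutner, Truthful unsplittable flow for large capacity networks, in: Proceedings of SPAA 2007; arXiv:0804.2112.

[3] N. Bansal, N. Korula, V. Nagarajan and A. Srinivasan, On $k$-column sparse packing programs, arXiv:0908.2256 (2009).

[4] A. Bernstein and C. Stein, Fully dynamic matching in bipartite graphs, in: Proceedings of ICALP 2015.

[5] P. Briest, P. Krysta and B. Vöcking, Approximation techniques for utilitarian mechanism design, in: Proceedings of STOC 2005.

[6] C. Chekuri and K. Quanrud, On approximating (sparse) covering integer programs, arXiv:1807.11538 (2018).

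[7] C. Chekuri, K. Quanrud and M.R. Torres, $\ell_1$-sparsity approximation bounds for packing integer programs, arXiv:1902.08698 (2019).

[8] P. Raghavan, Probabilistic construction of deterministic algorithms: approximating packing integer programs, J. Comput. System Sci. 37 (1988) 130–143.

[9] P. Raghavan and C.D. Thompson, Randomized rounding: a technique for provably good algorithms and algorithmic proofs, Combinatorica 7 (1987) 365–374.

[10] R.W. Rosenthal, A class of games possessing pure-strategy Nash equilibria, Internat. J. Game Theory 2 (1973) 65–67.

[11] A. Srinivasan, Improved approximation guarantees for packing and covering integer programs, SIAM J. Comput. 29 (1999) 648–670.

[12] A. Srivastav and P. Stangier, Weighted fractional and integral $k$-matching in hypergraphs, Discrete Appl. Math. 57 (1995) 255–269.

[13] A. Srivastav and P. Stangier, Algorithmic Chernoff–Hoeffding inequalities in integer programming, Random Structures Algorithms 8 (1996) 27–58.

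[14] N.E. Young, Randomized rounding without solving the linear program, in: Proceedings of SODA 1995; arXiv:cs/0205036.
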